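# Identifiable Representations under Arbitrarily Large Structural Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric identification of a latent variable usually starts from three blocks of observations that are independent given that variable. Li et al. (2026) allow dependent blocks, provided that the measurement operators are bounded below, the spectrum has a gap, and the perturbation caused by the dependence is small relative to the gap. We show that, for continuous latent variables, all three requirements can be replaced by one summability condition. Precise subspace identifiability holds for perturbations of any norm whose singular values in latent space satisfy $\sum_n s_n/n<\infty$. The condition is sharp: just beyond it, a two-dimensional latent variable can be observationally equivalent to a one-dimensional one. For general bounded perturbations, we bound the identification error by an essential norm times the double logarithm of a condition number, and we prove that this order is optimal.

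## 1 Introduction

When noise depends on the latent variables and enters the observations nonlinearly, a single view says little about what generated it. The standard remedy is to use three views that are conditionally independent. For finitely many latent states, this leads to the theorem of Kruskal (1977); see Allman et al. (2009). For continuous states, Hu and Schennach (2008) introduced an operator diagonalization, which Zheng et al. (2025) brought to representation learning. Robustness results for related models, such as Bhaskara et al. (2014) and Buchholz and Schölkopf (2024), turn a small violation of the model into a small error.

Conditional independence can fail as soon as a nuisance factor acts on several views. The closest work to ours, Li et al. (2026), calls this a *misspecified structure* and describes it by a perturbation operator $Per$. Their Theorem 1 asserts precise subspace identifiability when the measurement operators are bounded below and $\|Per\|$ is less than the spectral gap divided by $2\kappa$, where $\kappa$ is a condition number. Differentiability of the resulting relabeling is a separate assumption. Their Theorem 2 gives an error linear in $\kappa\|Per\|$, assuming that true and estimated spectral values correspond.

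The gap is the main obstacle. A bounded spectrum with uniformly separated points is finite, and their Assumption 3 then forces $z\mapsto p(x_b\mid z)$ to take finitely many values. A continuous function with this property is constant on a connected latent space. Their gap condition therefore excludes the usual smooth models.

We use the absence of a gap to our advantage. A continuous latent variable produces *essential* spectrum, which compact perturbations cannot move, however large they are. This gives three results.

- **Precise identifiability (Theorem 1).** If the perturbation satisfies $\sum_n s_n/n<\infty$, the latent space and the conditional laws it indexes are identified exactly. No gap, smallness or bounded inverse is needed, and differentiability of the relabeling is derived.
- **Approximate identifiability (Theorem 2).** The error is at most $8\max(\delta,\hat\delta)\log(3\log(20\kappa_*))$. Here $\delta,\hat\delta$ measure only the noncompact parts of the perturbations, and $\kappa_*$ is a relative condition number. No correspondence of spectral values is assumed.
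- **Sharpness (Theorem 3).** Explicit probability models show that both the summability condition and the double logarithm are optimal.

Theorem 1 covers Gaussian noise whose correlation across views is arbitrarily close to one. On tori, it also covers an arbitrarily small modification of every smooth model in which $z\mapsto p(x_b\mid z)$ is injective (Appendix B).

Our tools come from classical operator theory. The summability class is due to Matsaev (1961), and the use of resolvent growth to separate spectra goes back to Lyubich and Matsaev (1962); see also Nikolski (1996). The lower bounds use the logarithmic growth of triangular truncation (Gohberg and Krein, 1970; Kahan, 1973). Our contribution is the three identifiability theorems.

## 2 Problem Setting

The data are generated as in Li et al. (2026):
$$x=g(z,\epsilon),\qquad \epsilon=e(z,\eta),\qquad x=(x_a,x_b,x_c),$$
with $\eta$ exogenous. We use only the joint law of $(x,z)$, which we call a *model*. Let $\mu$ be the law of $z$, let $\mathcal Z\subset\mathbb R^N$ be its support, and let $\Theta(z)$ be the law of $x_b$ given $z$. An *estimated model* is any model with the same law of $x$. Its objects carry hats, and its latent dimension may differ from the true one.

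The two latent variables need not live on one probability space. We therefore give "$\hat z=h(z)$" a meaning by matching conditional laws.

**Definition 1 (Subspace Identifiability).** The estimate *subspace identifies* $z$ if there is a homeomorphism $h:\mathcal Z\to\hat{\mathcal Z}$ with $\hat\Theta(h(z))=\Theta(z)$ for every $z$.

Fix bounded continuous real functions $w_1,w_2,\dots$ of $x_b$ that determine weak convergence of probability laws. Scale them so that $\sum_{j\ge1}\|w_j\|_\infty^2<\infty$, and put $w_0=1$. Define
$$\theta_j(z)=\int w_j\,d\Theta(z),\qquad \theta(z)=(\theta_j(z))_{j\ge1}\in\ell^2.$$

**Remark on Misspecified Structure.** Neither model is required to satisfy $p(x\mid z)=p(x_a\mid z)\,p(x_b\mid z)\,p(x_c\mid z)$.

## 3 Identifiability Results

All Hilbert spaces are complex. We write $s_1\ge s_2\ge\cdots$ for singular values, $\sigma_e$ for the essential spectrum, and $\|\cdot\|_e$ for the essential norm, that is, the distance to the compact operators.

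**Definition 2 (Integral and Multiplication Operators).** For $f\in L^2(\mu)$ and $v\in L^2(P_{x_c})$, put
$$Lf=\mathbb E[f(z)\mid x_a],\qquad T_jv=\mathbb E[w_j(x_b)v(x_c)\mid x_a],\qquad \Lambda_jf=\theta_jf .$$

These operators are bounded, and each $T_j$ is determined by the law of $x$. Up to weighting by marginal densities and averaging against $w_j$, they are the operators $L_{x_a|z}$, $L_{x_a,x_b|x_c}$ and $\Lambda_{x_b|z}$ of Li et al.

Fix a linear subspace $V\subset L^2(P_{x_c})$, not necessarily closed. The following assumptions are imposed on both models, with the same $V$.

**Assumption 1.** The set $\mathcal Z$ has no isolated points. The map $\Theta$ is injective and weakly continuous. If $\Theta(z_n)$ converges weakly to a probability law, then $(z_n)$ is bounded.

**Assumption 2.** The operator $L$ is injective.

**Assumption 3.** The operator $T_0$ is injective on $V$, and $T_jV\subset\mathcal K:=T_0V$ for all $j$. Thus $M_j=T_jT_0^{-1}$ acts on $\mathcal K$. Moreover, $\mathcal K\subset\operatorname{Ran}L$, the space $\mathcal D=L^{-1}\mathcal K$ is dense in $L^2(\mu)$, and each $L^{-1}M_jL$ extends from $\mathcal D$ to a bounded operator $A_j$.

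The perturbation of Li et al. and its expression in latent space are
$$Per_j=L\Lambda_jL^{-1}-M_j,\qquad K_j=L^{-1}Per_j\,L=\Lambda_j-A_j .$$
Conditional independence gives $K_j=0$. Since $M_j$ is observable, the bijection $S=\hat L^{-1}L:\mathcal D\to\hat{\mathcal D}$ satisfies
$$\hat LS=L,\qquad SA_j=\hat A_jS\quad\text{on }\mathcal D,\qquad A_j\mathcal D\subset\mathcal D.\tag{1}$$
Both $S$ and $S^{-1}$ may be unbounded.

> **Assumption Intuitions.**
> - Assumption 1 says that the latent variable is continuous and visible in $x_b$. Its last clause is automatic for compact $\mathcal Z$.
> - Assumption 2 allows any degree of ill-posedness.
> - Assumption 3 says that the identity defining $Per$ makes sense on a dense domain. Li et al. use this implicitly, with $\mathcal K=\operatorname{Ran}L$.

### 3.1 Precise Subspace Identifiability

**Assumption 4.** Each $K_j$ is in the *Matsaev class*: it is compact and $\sum_n s_n(K_j)/n<\infty$.

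This class contains every Schatten class and allows decay as slow as $s_n\asymp(\log n)^{-1-c}$ with $c>0$. It is closed under scaling, so it places no limit on $\|K_j\|$.

Weyl's theorem alone cannot compare the two models, because an unbounded $S$ need not preserve spectra. The next proposition, proved by the classical resolvent-growth method, supplies the comparison.

**Proposition 1.** *Let $H,\hat H$ be bounded self-adjoint operators on two Hilbert spaces. Let $Q=H+K$ with $K$ in the Matsaev class, and let $\hat Q=\hat H+\hat K$ with $\hat K$ compact. Let $L,\hat L$ be bounded operators from these spaces into a third Hilbert space, with $L$ injective. Suppose that for every $f$ in a dense subspace there is $\hat f$ with*
$$LQ^mf=\hat L\hat Q^m\hat f\qquad\text{for all }m\ge0.$$
*Then $\sigma_e(H)\subset\sigma_e(\hat H)$.*

**Theorem 1.** *Suppose that both models satisfy Assumptions 1–4.*

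1. *The estimate subspace identifies $z$, and the map $h$ is unique.*
2. *Suppose that $\mathcal Z$ and $\hat{\mathcal Z}$ are $C^1$ manifolds near $z$ and $h(z)$, and that the $\theta_j$ and $\hat\theta_j$ are $C^1$ there, with differentials spanning the cotangent spaces. Then $h$ is a $C^1$ diffeomorphism near $z$.*
3. *Suppose that distinct laws $\nu$ on $\mathcal Z$ give distinct mixtures $\int\Theta\,d\nu$. Then $(x_b,\hat z)$ and $(x_b,h(z))$ have the same law.*
4. *Suppose that Assumptions 1–4 and the hypothesis of part 3 hold for all three cyclic orders of the blocks. Then a single $h$ satisfies $(x_v,\hat z)\overset d=(x_v,h(z))$ for $v=a,b,c$.*

> **Insight.** The size of the misspecification is irrelevant here. What matters is that its effect fades, even very slowly, as one passes to more and more orthogonal functions of $z$.

**Proof Sketch.** The operators $A_j$ need not commute, so we combine them into one. For $t=\theta(z_0)$, the operator $\sum_{j\le J}(A_j-t_j)^2$ is a Matsaev perturbation of multiplication by a function that vanishes at $z_0$. Proposition 1 transfers the point $0$ of its essential spectrum to the estimated model. The full proof is in Appendix A.2.

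The exclusion of isolated points is needed. If $\mathcal Z$ is finite, Assumptions 2 and 3 give $|\mathcal Z|=\dim\mathcal K=|\hat{\mathcal Z}|$, so a bijection of labels exists whatever the size of $Per$. The conditional laws, however, can change under arbitrarily small perturbations (Appendix B.3).

### 3.2 Approximate Subspace Identifiability

We now drop Assumption 4.

**Definition 3 (Identification Error).** The error $\varepsilon$ is the Hausdorff distance in $\ell^2$ between $\theta(\mathcal Z)$ and $\hat\theta(\hat{\mathcal Z})$.

Under Assumption 1, $\varepsilon=0$ is equivalent to Definition 1. The error also controls latent distances. Suppose that both supports are compact and that $\|\theta(z)-\theta(z')\|\ge c_\Theta|z-z'|$. By the triangle inequality, nearest-point maps $h:\mathcal Z\to\hat{\mathcal Z}$ and $h':\hat{\mathcal Z}\to\mathcal Z$ then satisfy $|h'(h(z))-z|\le2\varepsilon/c_\Theta$.

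**Assumption 5.** The map $S$ extends to a bounded invertible operator. We write $\kappa_*=\|S\|\|S^{-1}\|$.

**Theorem 2.** *Suppose that Assumptions 1–3 and 5 hold, and put $\delta=(\sum_j\|K_j\|_e^2)^{1/2}$. Then*
$$\varepsilon\le 8\max(\delta,\hat\delta)\,\log\big(3\log(20\kappa_*)\big).\tag{2}$$
*Suppose further that $\mathcal K$ carries a Hilbert norm for which $L$ and $\hat L$ are isomorphisms onto $\mathcal K$, with condition numbers $\kappa,\hat\kappa$. Put $\mathsf p=(\sum_j\|Per_j\|_e^2)^{1/2}$. Then also*
$$\varepsilon\le\max(\kappa,\hat\kappa)\,(\mathsf p+\hat{\mathsf p}).\tag{3}$$
*If isolated latent points are allowed, both bounds hold with operator norms in place of essential norms.*

> **Insight.** The setting of (3) is the bounded-below setting of Li et al. There Assumption 5 is automatic, with $\kappa_*\le\kappa\hat\kappa$ and $\delta\le\kappa\mathsf p$. For $\kappa=\hat\kappa$, (3) has the form of their bound, with essential norms and no assumed correspondence. In particular, *every* compact perturbation then leaves identification precise. Bound (2) shows that conditioning costs only a double logarithm when the perturbation is measured in latent space.

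**Proof Sketch.** The numerical range of the sum of squares used above lies inside a parabola. We apply an entire function that is bounded on this region and decays doubly exponentially along it. The full proof is in Appendix A.3.

### 3.3 Sharpness of Both Regimes

Call two models a *collapsing pair* if they have the same law of $x$, satisfy Assumptions 1–3, and have the following properties:

- $z$ is uniform on $[-1,1]^2$, while $\hat z$ is uniform on $[-1,1]$;
- both conditional densities of $x$ lie between $1/8$ and $2$ on $[0,1]^3$;
- $\varepsilon=1$, for the fixed test functions chosen in Appendix A.4.

The latent spaces of such a pair are not homeomorphic.

**Theorem 3.**

1. *Let $\alpha_n\downarrow0$ with $\sum_n\alpha_n/n=\infty$. There is a collapsing pair with $s_n(K_j)\le\alpha_n+Cn^{-1/2}$ and $s_n(\hat K_j)\le C/n$ for all $j,n$.*
2. *Let $m\ge4$ and $\mathsf H_m=\sum_{i\le m}1/i$. There is a collapsing pair satisfying Assumption 5 with $\max(\delta,\hat\delta)\le4/\mathsf H_m$ and $\kappa_*\le\mathsf H_m^{4m}$.*

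> **Insight.** Decay of order $(\log n)^{-1-c}$ guarantees identification, whereas decay of order $1/\log n$ can hide a whole latent dimension. In part 2, the right side of (2) is at most $32+o(1)$ while $\varepsilon=1$. Hence the double logarithm cannot be replaced by an increasing function of smaller order.

The proof is in Appendix A.4.

## A Proof of Theorems

### A.1 Previous Results and Preliminaries

We use three published results.

**Weyl's theorem** (Kato, 1995, Ch. IV, §5). Let $H$ be bounded and self-adjoint, and let $K$ be compact. Then $H+K-\zeta$ is Fredholm exactly when $\zeta\notin\sigma_e(H)$. Every point of $\sigma(H+K)\setminus\sigma_e(H)$ is isolated in $\sigma(H+K)$ and has a Riesz projection of finite rank.

**Levinson's theorem** (Levinson, 1940; Domar, 1958). Let $\mathcal M:(0,r)\to[\mathrm e,\infty)$ be nonincreasing, with $\int_0^r\log\log\mathcal M(y)\,dy<\infty$. The holomorphic functions on $\{|x|<r,\ |y|<r\}$ that satisfy $|\varphi(x+iy)|\le\mathcal M(|y|)$ for $y\ne0$ are uniformly bounded on each compact subset.

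**The Crouzeix–Palencia theorem** (2017). For a bounded operator $Q$ and an entire function $\Phi$,
$$\|\Phi(Q)\|\le(1+\sqrt2)\sup_{\|f\|=1}|\Phi(\langle Qf,f\rangle)|.$$

We also use $s_{2n-1}(K+K')\le s_n(K)+s_n(K')$ and the fact that the Matsaev class is a two-sided ideal.

Assumption 1 has two consequences. First, suppose that $\Theta(z_n)$ converges to a probability law $\nu$. Then $(z_n)$ is bounded, and each of its limit points $z$ satisfies $\Theta(z)=\nu$. By injectivity, $z_n$ converges. Hence $\Theta(\mathcal Z)$ is weakly closed and $\Theta^{-1}$ is continuous.

Second, every $z_0\in\mathcal Z$ is approached by pairwise disjoint shrinking balls of positive measure. Their normalized indicators form an orthonormal sequence $(f_n)$ with
$$\|(u-u(z_0))f_n\|\to0\quad\text{for every bounded continuous }u.\tag{4}$$

The next two subsections share the following notation. Fix $z_0\in\mathcal Z$ and $J\ge1$, and put $t=\theta(z_0)$. Define
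$$Q(s)=\sum_{j=1}^J(\Lambda_j-t_j-sK_j)^2,\qquad \hat Q(s)=\sum_{j=1}^J(\hat\Lambda_j-t_j-s\hat K_j)^2,$$
$$D_J=\inf_{\hat z}\Big(\sum_{j=1}^J(\hat\theta_j(\hat z)-t_j)^2\Big)^{1/2}.$$
Then
$$0\in\sigma_e(Q(0)),\qquad \hat Q(0)\ge D_J^2I,\qquad \lim_{J\to\infty}D_J=\operatorname{dist}\big(t,\hat\theta(\hat{\mathcal Z})\big).\tag{5}$$
The first claim follows from (4). The last holds because the omitted terms sum to at most $4\sum_{j>J}\|w_j\|_\infty^2$.

### A.2 Proof of Proposition 1 and Theorem 1

**Proof of Proposition 1.**

*Step 1: Matching resolvents.* The set $\sigma_e(H)\cup\sigma_e(\hat H)$ is compact and real. Outside it, $\sigma(Q)\cup\sigma(\hat Q)$ is discrete by Weyl's theorem. The common resolvent set is therefore connected. Neumann series for large $\zeta$, followed by analytic continuation, give
$$L(Q-\zeta)^{-1}f=\hat L(\hat Q-\zeta)^{-1}\hat f\tag{6}$$
throughout that set. If it contains a punctured disc around $\zeta_0$, integration of (6) gives
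$$L\Pi f=\hat L\hat\Pi\hat f,\tag{7}$$
where $\Pi,\hat\Pi$ are the Riesz projections at $\zeta_0$. For nonreal $\zeta_0\notin\sigma(\hat Q)$ we have $\hat\Pi=0$. Injectivity of $L$ and density give $\Pi=0$, so $\zeta_0\notin\sigma(Q)$.

*Step 2: Resolvent growth.* Let $\lambda\in\mathbb R\setminus\sigma(\hat Q)$. Choose $r\in(0,1]$ so that the closed square with center $\lambda$ and half-side $2r$ avoids $\sigma(\hat Q)$. By Step 1, its nonreal points avoid $\sigma(Q)$. Put $n(y)=\#\{k:s_k(K)>y/4\}$. We claim that, for some $C\ge1$,
$$\|(Q-x-iy)^{-1}\|\le\mathcal M(|y|),\qquad \mathcal M(y)=\exp\frac{C(1+n(y))}{y^2},\tag{8}$$
whenever $|x-\lambda|\le r$ and $0<|y|\le r$. We treat $y>0$; the other case is symmetric.

Write $K=F+E$, where $F$ has rank $n=n(y)$, $\|F\|\le\|K\|$ and $\|E\|\le y/4$. For $\operatorname{Im}\zeta\ge y/2$, the operator $G(\zeta)=(H+E-\zeta)^{-1}$ has norm at most $4/y$, and
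$$Q-\zeta=(I+FG(\zeta))(H+E-\zeta).$$
This proves the claim if $n=0$. Otherwise, let $\Gamma(\zeta)$ be the restriction of $I+FG(\zeta)$ to $\operatorname{Ran}F$. Its norm is at most $b=1+4\|K\|/y$.

Consider the open disc with center $\zeta_*=x+ir$ and radius $r-y/2$. There $Q-\zeta$ is invertible, and $\Gamma(\zeta)^{-1}$ is the restriction of $I-F(Q-\zeta)^{-1}$. Thus
$$u(\zeta)=n\log b-\log|\det\Gamma(\zeta)|$$
is nonnegative and harmonic on the disc. Also $u(\zeta_*)\le n\log(bb_0)$, where
$$b_0=1+\|K\|\max_{|x'-\lambda|\le r}\|(Q-x'-ir)^{-1}\|.$$
At $\zeta=x+iy$, Harnack's inequality gives $u(\zeta)\le(4r/y)\,n\log(bb_0)$. Moreover,
$$\|\Gamma^{-1}\|\le\frac{b^{n-1}}{|\det\Gamma|}\le\exp u,\qquad (Q-\zeta)^{-1}=G\,(I-\Gamma^{-1}FG).$$
Hence $\|(Q-\zeta)^{-1}\|\le(4/y)(1+b\exp u)$. Since $\log(bb_0)=O(1/y)$, this proves (8).

*Step 3: Crossing the real axis.* The Matsaev condition gives
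$$\int_0^\infty\log(1+n(y))\,dy=4\sum_k s_k(K)\log(1+1/k)<\infty.$$
So $\mathcal M$ satisfies Levinson's condition.

Take $f$ in the given dense subspace and $\psi$ in the target space, with $\|f\|\le1$ and $\|L^*\psi\|\le1$. The function
$$\varphi(\zeta)=\langle\hat L(\hat Q-\zeta)^{-1}\hat f,\psi\rangle$$
is holomorphic on the whole square. Off the real axis it equals $\langle(Q-\zeta)^{-1}f,L^*\psi\rangle$, by (6). By (8) and Levinson's theorem, all these functions share one bound near $\lambda$.

The range of $L^*$ is dense because $L$ is injective. Therefore $\|(Q-\lambda-iy)^{-1}\|$ stays bounded as $y\downarrow0$, and $\lambda\notin\sigma(Q)$. Together with Step 1, this gives $\sigma(Q)\subset\sigma(\hat Q)$.

*Step 4: Essential spectra.* Let $\lambda\notin\sigma_e(\hat H)$. A punctured disc around $\lambda$ avoids $\sigma(\hat Q)$, and hence also $\sigma(Q)$. In (7), $\hat\Pi$ has finite rank. Injectivity of $L$ and density show that $\Pi$ has finite rank. Thus $Q-\lambda$ is Fredholm, and $\lambda\notin\sigma_e(H)$. ∎

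**Proof of Theorem 1.**

*Part 1.* By Assumption 4, $Q(1)-Q(0)$ and $\hat Q(1)-\hat Q(0)$ are in the Matsaev class. By (1), $LQ(1)^mf=\hat L\hat Q(1)^mSf$ for $f\in\mathcal D$. Proposition 1 and (5) give $0\in\sigma_e(\hat Q(0))$, so $D_J=0$ for every $J$.

It follows that $\Theta(z_0)$ is a weak limit of points of the closed set $\hat\Theta(\hat{\mathcal Z})$. Exchanging the models gives $\Theta(\mathcal Z)=\hat\Theta(\hat{\mathcal Z})$. The required map is necessarily $h=\hat\Theta^{-1}\circ\Theta$, and this is a homeomorphism.

*Part 2.* Choose finitely many $\hat\theta_j$ that form a $C^1$ chart near $h(z)$. In this chart, the coordinates of $h$ are the $C^1$ functions $\hat\theta_j\circ h=\theta_j$. The same argument applies to $h^{-1}$.

*Part 3.* Let $\nu$ be the law of $h^{-1}(\hat z)$. Both $\int\Theta\,d\nu$ and $\int\Theta\,d\mu$ equal the law of $x_b$, so $\nu=\mu$. The conditional laws agree by part 1.

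*Part 4.* Let $h_v$ be the map obtained for block $v$. By part 3 for block $a$, the operator $U\hat f=\hat f\circ h_a$ is unitary and $\hat L=LU$. For the order $(a,b,c)$, equation (1) now gives $A_j=U\hat A_jU^{-1}$.

Multiplication by $\theta_j-\hat\theta_j\circ h_a$ therefore equals the compact operator $K_j-U\hat K_jU^{-1}$. Applying it to the sequences in (4) shows that this function vanishes everywhere. Thus $h_a=h_b$. The order $(b,c,a)$ gives $h_b=h_c$. ∎

### A.3 Proof of Theorem 2

**Lemma 1.** *Let $H_1,\dots,H_J$ be bounded and self-adjoint, with $\sum_jH_j^2\ge D^2I$ for some $D\ge0$. Let $\sum_j\|E_j\|^2\le\beta^2$. For every unit vector $f$,*
$$\Big\langle\sum_j(H_j+E_j)^2f,f\Big\rangle=(\xi+i\upsilon)^2$$
*for some real $\xi\ge D-2\beta$ and $|\upsilon|\le\beta$.*

**Proof.** Write $H_j+E_j=X_j+iY_j$ with $X_j,Y_j$ self-adjoint. Put $a=(\sum\|X_jf\|^2)^{1/2}$ and $b=(\sum\|Y_jf\|^2)^{1/2}$. Then $a\ge D-\beta$ and $b\le\beta$.

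The quadratic form has real part $a^2-b^2$ and imaginary part of modulus at most $2ab$. Choose its square root with $\xi\ge0$, so that $\xi^2-\upsilon^2=a^2-b^2$ and $\xi|\upsilon|\le ab$. If $|\upsilon|>b$, then $\xi>a$, contradicting the second relation. Thus $|\upsilon|\le\beta$. Finally, $\xi^2\ge a^2-b^2$ and $\xi\ge0$ give $\xi\ge a-b\ge D-2\beta$. ∎

**Proof of (2).** Fix a finite $\beta>\max(\delta,\hat\delta)$; if there is none, the claim is trivial. Since $\cosh$ is even, there is an entire function $\Phi$ with
$$\Phi(\zeta^2)=\exp\Big(-\cosh\frac{\zeta}{8\beta}\Big),\qquad |\Phi((\xi+i\upsilon)^2)|=\exp\Big(-\cosh\frac{\xi}{8\beta}\,\cos\frac{\upsilon}{8\beta}\Big).$$
We apply Lemma 1 and the Crouzeix–Palencia theorem in faithful unital representations of the two Calkin algebras. There, operator norms are essential norms.

For complex $|s|\le11$, use Lemma 1 with $D=0$ and $11\beta$ in place of $\beta$. Since $11/8<\pi/2$, we obtain $\|\Phi(Q(s))\|_e\le1+\sqrt2$. By (5), $\|\Phi(Q(0))\|_e\ge\exp(-1)$. Cauchy's estimates in $s$ give
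$$\|\Phi(Q(1))\|_e\ge\exp(-1)-(1+\sqrt2)\sum_{k\ge1}11^{-k}>\frac18.$$

For the estimated model, use Lemma 1 with $D=D_J$. Since $\frac12\exp(-\frac14)\cos\frac18>\frac13$,
$$\|\Phi(\hat Q(1))\|_e\le(1+\sqrt2)\exp\Big(-\frac13\exp\frac{D_J}{8\beta}\Big).$$

By (1) and Assumption 5, $\Phi(Q(1))=S^{-1}\Phi(\hat Q(1))S$. The two estimates and $8(1+\sqrt2)<20$ yield
$$\exp\frac{D_J}{8\beta}\le3\log(20\kappa_*).$$
Let $J\to\infty$ and $\beta\downarrow\max(\delta,\hat\delta)$. Taking the supremum over $z_0$ and exchanging the models proves (2).

**Proof of (3).** Put
$$G_j=S\Lambda_jS^{-1}-\hat\Lambda_j=\hat L^{-1}(Per_j-\widehat{Per}_j)\hat L.$$
Then $(\sum_j\|G_j\|_e^2)^{1/2}\le\hat\kappa(\mathsf p+\hat{\mathsf p})$. With $f_n$ from (4), the unit vectors $u_n=Sf_n/\|Sf_n\|$ converge weakly to zero and satisfy $(\hat\Lambda_j-t_j)u_n=-G_ju_n+o(1)$. Therefore
$$D_J^2\le\limsup_n\sum_{j\le J}\|G_ju_n\|^2\le\sum_j\|G_j\|_e^2.$$
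Let $J\to\infty$, take the supremum over $z_0$, and exchange the models.

If isolated points are allowed, take $f_n$ to be the normalized indicators of shrinking balls centered at $z_0$. Then (4) still holds and $0\in\sigma(Q(0))$. Both arguments go through with operator norms on the original spaces. ∎

### A.4 Proof of Theorem 3

The first lemma is a form of the triangular truncation phenomenon of Gohberg and Krein (1970) and Kahan (1973).

**Lemma 2.** *Let $b_1\ge\dots\ge b_m>0$ with $\sum_qb_q/q\ge2$, and put $n=4m$. There is a real strictly upper triangular $n\times n$ matrix $B=X+Y$ such that:*

- *$X$ is symmetric, $\|X\|=1$, and $1$ is an eigenvalue of $X$;*
- *$Y$ is skew-symmetric, with singular values at most $b_1,b_1,\dots,b_m,b_m,0,\dots,0$.*

*For $0<\gamma\le1/2$ and $W=\operatorname{diag}(1,\gamma,\dots,\gamma^{n-1})$, we have $\|W^{-1}BW\|\le2\gamma\|B\|$.*

**Proof.** Put $Y_{kl}=\frac2n\sum_qb_q\sin(2\pi q(l-k)/n)$. This skew-symmetric circulant matrix has nonzero eigenvalues $\pm ib_q$. Let $B$ be twice its strictly upper triangular part, and let $X=(B+B^\top)/2$, so that $B=X+Y$.

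Using $\sum_{d=1}^{n-1}(n-d)\sin(2\pi qd/n)=\frac n2\cot(\pi q/n)$, we get
$$\|X\|\ge\frac{\mathbf 1^\top X\mathbf 1}{n}=\frac2n\sum_qb_q\cot\frac{\pi q}{n}\ge\frac12\sum_q\frac{b_q}{q}\ge1.$$
Here we used $\tan u\le4u/\pi$ on $[0,\pi/4]$. Divide all three matrices by an eigenvalue of $X$ of largest modulus.

For the last claim, the $d$-th superdiagonal of $W^{-1}BW$ has norm at most $\gamma^d\|B\|$. Sum over $d\ge1$. ∎

The second lemma is an explicit case of the Weyl–von Neumann–Berg construction (Berg, 1971).

**Lemma 3.** *Let $(y_k)_{k\ge1}$ be dense in $[-1,1]^d$. The nonconstant Haar functions can be enumerated as $(\psi_k)$ with the following property. If $\Delta_j1=0$ and $\Delta_j\psi_k=y_{k,j}\psi_k$, then multiplication by $z_j$ differs from $\Delta_j$ by an operator with $s_n=O(n^{-1/d})$.*

**Proof.** First assign to each Haar function the center of its dyadic cube, and let $\Delta'_j$ be the corresponding diagonal operators, again zero on constants. Cubes of one level are disjoint, so $z_j-\Delta'_j$ has norm at most $2^{-l}$ on the Haar space of level $l$. Its norm on all levels $\ge l$ is thus at most $2^{1-l}$. This subspace has codimension $2^{dl}$, which gives $s_n(z_j-\Delta_j')=O(n^{-1/d})$.

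Every nonempty open subset of the cube contains infinitely many centers and infinitely many $y_k$. Match Haar functions with indices $k$ as follows. At step $q$, take alternately the first unmatched Haar function or the first unmatched index, and choose an unused partner within distance $2^{-q}$. This defines a bijection with $s_n(\Delta_j-\Delta_j')\le2^{-n}$. ∎

**Proof of Theorem 3.** Take matrices $B_r=X_r+Y_r$ and $W_r$ from Lemma 2, with sizes $n_r$, parameters $\gamma_r$, and $\sup_r\|B_r\|<\infty$. They are specified in Step 4.

*Step 1: The block $x_b$.* On $[0,1]$, let $\phi_0=1$ and $\phi_k(u)=\sqrt2\cos(\pi ku)$. Take $w_j=4\phi_j$ for $j=1,2$, and $w_j=2^{-j}\phi_j$ for $j\ge3$. Put
$$p_b(x_b\mid z)=1+\tfrac14\big(z_1\phi_1(x_b)+z_2\phi_2(x_b)\big),\qquad \hat p_b(x_b\mid\hat z)=p_b(x_b\mid(\hat z,0)).$$
These densities lie in $[1/4,7/4]$. We have $\theta(z)=(z_1,z_2,0,\dots)$ and $\hat\theta(\hat z)=(\hat z,0,\dots)$. Hence Assumption 1 holds and $\varepsilon=1$.

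*Step 2: Latent bases.* Choose $(t_r,\rho_r)$ dense in $[-1,1]^2$. On $\bigoplus_r\mathbb C^{n_r}$, with standard basis $(\mathbf e_k)_{k\ge1}$, define
$$W=\bigoplus_rW_r,\qquad C^1=\bigoplus_rt_rI,\qquad C^2=\bigoplus_r\rho_rW_r^{-1}B_rW_r.$$

Choose a real orthonormal eigenbasis of each $X_r$. To an eigenvector with eigenvalue $\xi$, attach the point $(t_r,\rho_r\xi)$. These points lie in the square and include every $(t_r,\rho_r)$. Lemma 3 gives an isometry $U$ onto the mean-zero subspace of $L^2(\mu)$, sending these eigenvectors to Haar functions, such that
$$R_1=\Lambda_1-UC^1U^*,\qquad R_2=\Lambda_2-U\Big(\bigoplus_r\rho_rX_r\Big)U^*$$
have $s_n=O(n^{-1/2})$. With $d=1$, it likewise gives an isometry $\hat U$ onto the mean-zero subspace of $L^2(\hat\mu)$, sending the $\mathbf e_k$ to Haar functions, such that $\hat R_1=\hat\Lambda_1-\hat UC^1\hat U^*$ has $s_n=O(1/n)$.

Put
$$f_k=UW\mathbf e_k,\qquad g_k=UW^{-1}\mathbf e_k,\qquad \hat f_k=\hat g_k=\hat U\mathbf e_k.$$
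Each is a finite real combination of nonconstant Haar functions, so it is bounded and has mean zero. In each model, the two systems are biorthogonal and complete in the mean-zero subspace.

*Step 3: Probability models.* For $\omega>0$, put $a_k=\omega2^{-k}/(\|f_k\|_\infty+\|g_k\|_\infty+\|\hat f_k\|_\infty)$. Define the observed density
$$p(x)=1+\sum_{k\ge1}a_k^2\phi_k(x_a)\phi_k(x_c)+\frac14\sum_{j=1}^2\phi_j(x_b)\sum_{k,l\ge1}a_ka_lC^j_{kl}\phi_k(x_a)\phi_l(x_c).$$
For the true model, define
$$p_a(x_a\mid z)=1+\sum_ka_kg_k(z)\phi_k(x_a),\qquad p_c(x_c\mid z)=1+\sum_ka_kf_k(z)\phi_k(x_c),$$
$$p^0(x)=\int p_ap_bp_c\,d\mu,\qquad p(x\mid z)=p_ap_bp_c+p(x)-p^0(x).$$
Define the estimated model by the same formulas with hats, keeping the same $p(x)$.

All series converge uniformly. As $\omega\to0$, the functions $p_a,p_c,p,p^0$ tend uniformly to $1$. For small $\omega$, both conditional densities therefore lie in $[1/8,2]$. Every one-block marginal of $p$ and of $p^0$ is uniform. Consequently, $p(x\mid z)$ has marginals $p_a,p_b,p_c$ and averages to $p(x)$. The same holds for the estimate.

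We have $Lf=\langle f,1\rangle+\sum_ka_k\langle f,g_k\rangle\phi_k$. Thus $L$ is injective and $Lf_k=a_k\phi_k$. Take $V=\operatorname{span}\{\phi_k:k\ge0\}$. For $l\ge1$ and $j=1,2$,
$$T_01=1,\qquad T_0\phi_l=a_l^2\phi_l,\qquad T_j1=0,\qquad T_j\phi_l=\sum_ka_ka_lC^j_{kl}\phi_k,$$
where the last sum is finite. For $j\ge3$, $T_j=0$.

It follows that $\mathcal K=V$ and $\mathcal D=\operatorname{span}\{1,f_1,f_2,\dots\}$. For $j=1,2$, we get $A_j1=0$ and $A_jf_l=\sum_kC^j_{kl}f_k$, and the same identities hold with hats. In particular, $A_2=U(\bigoplus_r\rho_rB_r)U^*$. Assumptions 2 and 3 therefore hold, with
$$K_1=R_1,\quad K_2=R_2-U\Big(\bigoplus_r\rho_rY_r\Big)U^*,\quad \hat K_1=\hat R_1,\quad \hat K_2=-\hat UC^2\hat U^*,\tag{9}$$
and $K_j=\hat K_j=0$ for $j\ge3$. This is a collapsing pair. Its map $S$ fixes constants and equals $\hat UW^{-1}U^*$ on the span of the $f_k$.

*Step 4: Choice of blocks.* For part 1, monotonicity gives $\sum_q\alpha_{4(o+q)}/q=\infty$ for every integer $o\ge0$. We can therefore cut $\alpha_4,\alpha_8,\alpha_{12},\dots$ into consecutive finite strings, each satisfying the hypothesis of Lemma 2. Use the $r$-th string to define $B_r$. Then
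$$s_n\Big(\bigoplus_r\rho_rY_r\Big)\le\alpha_{4\lceil n/2\rceil}\le\alpha_{2n},$$
and (9) gives $s_n(K_2)\le\alpha_n+Cn^{-1/2}$.

Take $\gamma_r=1/(n_1+\dots+n_r)$. If $n_1+\dots+n_{r-1}<n\le n_1+\dots+n_r$, removing the first $r-1$ blocks gives $s_n(C^2)\le2\gamma_r(1+\alpha_1)=O(1/n)$. This proves part 1.

For part 2, use the same block for every $r$, with $b_1=\dots=b_m=2/\mathsf H_m$ and $\gamma=1/\mathsf H_m\le1/2$. Then $\|B\|\le2$, and (9) gives $\delta\le2/\mathsf H_m$ and $\hat\delta\le4/\mathsf H_m$. Finally, $\|S^{-1}\|=1$ and $\|S\|=\mathsf H_m^{4m-1}$. ∎

## B Synthetic Models and Assumption Justifications

In the first two examples, $z$ and each observed block take values in the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, embedded in Euclidean space. The $w_j$ are multiples of sines and cosines.

### B.1 Arbitrary smooth dependence

Let $z$ have a smooth positive density $p_z$. Let $q(x\mid z)$ be any smooth conditional density for which $z\mapsto q(x_b\mid z)$ is injective. Let $k$ be the convolution kernel of $G=(I-\nabla^2)^{-d}$. It is a bounded probability density, being a scale mixture of wrapped Gaussians with summable Fourier coefficients. Consider
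$$p(x\mid z)=(1-\omega)\,q(x\mid z)+\omega\,k(x_a-z)\,q(x_b\mid z)\,k(x_c-z).$$
The mixture label is not observed. We show that Assumptions 1–4 hold with $V=C^\infty$ for all but countably many $\omega\in(0,1)$.

Assumption 1 is immediate. Put $\lambda=(1-\omega)/\omega$, and let $p_{x_a}$ be the smooth positive density of $x_a$. Since $G^{-1}$ is a differential operator,
$$p_{x_a}L=\omega G(I+\lambda R)\,p_z,\qquad p_{x_a}T_j=\omega G(\theta_j+\lambda R_j)\,p_zG,$$
where $R$ and $R_j$ have smooth kernels that do not depend on $\omega$, and $\theta_0=1$.

Outside a countable set of $\lambda$, both $I+\lambda R$ and $I+\lambda R_0$ are invertible. Their inverses preserve $C^\infty$ and differ from $I$ by Hilbert–Schmidt operators. Hence $L$ and $T_0$ are injective, $\mathcal K=\mathcal D=C^\infty$, and
$$A_j=p_z^{-1}(I+\lambda R)^{-1}(\theta_j+\lambda R_j)(I+\lambda R_0)^{-1}(I+\lambda R)\,p_z.$$
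This differs from $\Lambda_j$ by a Hilbert–Schmidt operator, so Assumption 4 holds. The model is within total variation distance $\omega$ of $q$.

### B.2 Shared Gaussian noise

Let $z$ be uniform and $x_v=z+\epsilon_v$. Let $\eta^0,\eta^a,\eta^b,\eta^c$ be independent standard Gaussian vectors, and fix $\tau>0$ and $0<s'<s$. With probability $1-\omega$, set $\epsilon_v=\tau\eta^0+s\eta^v$ for all three blocks. This is the shared-noise mechanism of Li et al. With probability $\omega\in(0,1)$, keep $\epsilon_b$ but set $\epsilon_a=s'\eta^a$ and $\epsilon_c=s'\eta^c$. The noise is independent of $z$.

Let $\chi$ be the joint characteristic function of the noise, with marginals $\chi_v$. All of these are positive and even. For $e_l(u)=\exp(il\cdot u)$ and the test function $e_k$,
$$Le_l=\chi_a(l)e_l,\qquad T_ke_l=\chi(-k-l,k,l)\,e_{k+l}.$$
Taking $V$ to be the trigonometric polynomials gives
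$$A_ke_l=\frac{\chi(-k-l,k,l)\,\chi_a(l)}{\chi(-l,0,l)\,\chi_a(k+l)}\,e_{k+l},\qquad \Lambda_ke_l=\chi_b(k)e_{k+l}.$$

Put $u(l)=\exp(-s'^2|l|^2/2)$. For fixed $k$, and up to factors $1+O(\exp(-c|l|^2))$ with $c>0$, we have $\chi_a(l)=\omega u(l)$ and $\chi(-k-l,k,l)=\omega u(k+l)\chi_b(k)u(l)$. Thus $K_k$ is a shift with summable weights, and so is trace class.

The law $\Theta(z)$ is a wrapped Gaussian centered at $z$, whose Fourier coefficients do not vanish. The model therefore meets the hypotheses of parts 1–3 of Theorem 1 for every $\tau$. Yet $L$ is compact on $L^2$, and $\|K_k\|\to\infty$ as $\omega\to0$ for $k\ne0$. Indeed, the weights of $A_k$ converge to $\chi_b(k)\exp(\tau^2k\cdot(k+l))$, which is unbounded in $l$.

At $\omega=0$, identification fails: $\hat z=z+\tau\eta^0$ gives a conditionally independent model with different conditional laws.

### B.3 Two latent states

Let $z=\pm1$ be equiprobable. Let $x_a,x_b,x_c\in\{\pm1\}$ be conditionally independent, each with conditional mean $z/2$. For small $t>0$ and equiprobable $\hat z=\pm1$, put
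$$8\hat p(x\mid\hat z)=\Big(1+\frac{\hat zx_a}2\Big)\Big(1+\big(\tfrac12+t\big)\hat zx_b\Big)\Big(1+\frac{\hat zx_c}2\Big)-\frac t2\,x_b(x_a+x_c).$$
Averaging over $\hat z$ gives the same law of $x$. The spectral gap and the condition numbers do not depend on $t$, and $\widehat{Per}=O(t)$. Nevertheless, $\mathbb E[x_b\mid\hat z]=\pm(\frac12+t)$, so no relabeling matches the conditional laws.

## C Conclusion & Limitations

For continuous latent variables, precise identifiability under misspecified structure is governed by the decay of the perturbation's singular values, with threshold $\sum_n s_n/n<\infty$. When the two measurement operators are comparable, the worst-case error is governed by the essential norm and the double logarithm of their relative condition number.

These are population results, and we claim no finite-sample rate or guarantee for a particular training algorithm. Both models must satisfy the assumptions, including the domain condition in Assumption 3, which is stronger than injectivity. We identify the joint law of the latent variable with each single block, not the residual dependence among the blocks. Theorem 2 uses an $\ell^2$ distance between conditional laws, whereas Li et al. use a supremum norm on densities. Finally, the conditional densities of $x_a$ and $x_c$ in Theorem 3 are bounded and positive but not smooth in $z$.
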